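# A Single Curriculum Is Nearly Minimax for Large-Margin Tasks Related by Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Many multi-task methods express relatedness through distances between weight vectors. Pentina, Sharmanska and Lampert proposed a particularly economical one: solve the tasks once each, regularize every SVM towards its predecessor, and select the order with a generalization bound. Such a learner carries a single vector from task to task, so trees, graphs or joint training might be expected to need far less data.

We show that they do not. Consider $n$ binary tasks that are linearly separable with a margin, with no restriction on the dimension. Fix any model of relatedness that is preserved when norms and pairwise distances of the weight vectors shrink. If some learner has worst-case error $\varepsilon$ on this model with $m$ examples per task, then one sequence of SVMs has error $O(\varepsilon+1/m)$ with $n^{o(1)}m\log^2(nm)$ examples per task. Its order is found by exhaustive minimization of a PAC-Bayesian bound, without knowledge of the model. When distance bounds or a task graph are given, we construct a random order in polynomial time, with guarantees that also cover non-separable data. The main tool is an inequality showing that proximal updates move almost diffusively under a hierarchical shuffle.

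## 1. Introduction

A learner facing several prediction tasks can save labels by sharing information between them. For linear predictors, the usual premise is that related tasks have nearby weight vectors. The vectors may surround a prototype [11], vary smoothly over a graph [10], or agree along most of its edges [8]. Each premise has its own joint optimization problem, and the saving over independent learning can be as large as the number of tasks, $n$.

Pentina, Sharmanska and Lampert [20] replaced joint training by a curriculum. Each task is solved by an Adaptive SVM [24] centred at the previous solution, and a PAC-Bayesian bound ranks the possible orders. Their experiments suggest that this can compete with joint training. Their theorem, however, only certifies the order that was found. It does not say that a good order exists. They regarded transfer from a single predecessor as a limitation and proposed moving to trees or general graphs.

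In this work we ask how much the limitation costs. There are reasons to expect a large price. A grid or a hierarchy of tasks has no faithful arrangement on a line. Moreover, a single vector does not record which of its components are widely shared and which were fitted to one task.

Our main result is that the price is at most a factor $n^{o(1)}$ in sample size, up to logarithms. This holds for tasks separable with a margin in unrestricted dimension, up to a constant factor and an additive $O(1/m)$ in the error, where $m$ is the competitor's sample size per task. The comparison is with all learners, and one rule for choosing the order works for all models of relatedness based on distances.

The proof identifies a quantity that governs the minimax error for every task geometry. It also shows what a good curriculum looks like: related tasks are grouped hierarchically, and the groups are *shuffled at every level*. Keeping similar tasks adjacent is not enough. We give an example where a shortest order has constant error while the shuffled order has error $n^{-1/2+o(1)}$.

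## 2. Related Work

Joint learning with a known graph was analysed by Maurer [19] and Wang *et al.* [23], and in the online setting by Cavallanti *et al.* [5]. These methods keep a vector for every task. We recover their dependence on the graph, up to a factor $n^{o(1)}$, with one pass and one vector. Graphs have been replaced by paths for predicting vertex labels [13, 6]. There each vertex has one observed label, whereas here it has a weight vector that the data need not identify.

For a prescribed order, tracking bounds depend on the path length of the reference vectors multiplied by their largest norm [14, 25]. Jacobsen and Orabona [15] proved that the sum of squared steps cannot replace this product in regret bounds. They also gave a multiscale guarantee for an algorithm that updates a vector at every time scale. We obtain a multiscale guarantee for the unmodified Adaptive SVM, through the order alone.

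Random orders have been studied in continual learning, for classification by Evron *et al.* [12] and for regularized regression by Levinstein *et al.* [17]. Their rates assume that one predictor fits all tasks, which corresponds to a hierarchy with one level.

Our proofs borrow several techniques: comparison with earlier iterates [22], stability [3], fast-rate PAC-Bayesian bounds with Gaussian posteriors [4, 16], ball growing [2], and random rankings [18]. Chaining the priors and taking a union bound over orders comes from [20]. The random tree in Section 3.4 is built with matrix multiplicative weights [1], in the spirit of [7, 21]. To our knowledge, the inequality for hierarchical shuffles (Lemma 1) and the resulting optimality of a single sequence are new.

## 3. Method

There are $n\ge2$ tasks. Task $i$ has a distribution $D_i$ over pairs $(x,y)$ with $x\in\ell_2$, $\|x\|\le1$ and $y\in\{-1,+1\}$. It comes with a sample $S_i$ of $m$ i.i.d. examples, and the samples are independent. Write

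$$\operatorname{er}_i(w)=\Pr_{D_i}[y\langle w,x\rangle\le0],\qquad L_i(w)=\mathbf E_{D_i}(1-y\langle w,x\rangle)_+ .$$

The learner outputs $w_1,\dots,w_n$ and aims to minimize $\operatorname{er}=\frac1n\sum_i\operatorname{er}_i(w_i)$. We compare it with configurations $u=(u_1,\dots,u_n)$ of reference vectors. We set $u_0=0$ and $L(u)=\frac1n\sum_iL_i(u_i)$.

Given $\gamma>0$, let $f_i(w)=\gamma\sum_{(x,y)\in S_i}(1-y\langle w,x\rangle)_+$. For an order $\pi$, the sequential learner of [20] starts from $w_{\pi(0)}=0$ and computes

$$w_{\pi(t)}=\arg\min_w\ \|w-w_{\pi(t-1)}\|^2+f_{\pi(t)}(w),\qquad t=1,\dots,n. \tag{1}$$

We denote the optimal value of this problem by $c_t(\pi)$.

To describe relatedness, let $d$ be a pseudometric on $\{0,\dots,n\}$. A configuration *respects* $d$ if $\|u_i-u_j\|\le d(i,j)$ for all $i,j\ge0$. Its own distances are denoted by $d_u$. With $B(i,r)=\{j\ge1:d(i,j)<r\}$, define

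$$\kappa_i=\sup_{0<r\le d(0,i)}\frac{r^2}{|B(i,r)|},\qquad \Phi(d,\tau)=\frac1n\sum_{i=1}^n\min\Big\{1,\frac{\kappa_i}{\tau}\Big\}, \tag{2}$$

where $\kappa_i=0$ if $d(0,i)=0$. Learning a component of norm $r$ takes about $r^2$ examples, and the tasks within distance $r$ can share this burden. Thus $\kappa_i$ is the share of task $i$ at its most demanding scale.

Throughout, $\Gamma$ denotes a number depending only on $n$, defined in Appendix A, with

$$\Gamma=\exp\big(O(\sqrt{\log n\,\log\log n})\big)=n^{o(1)}.$$

### 3.1. Learning in a shuffled order

Suppose first that $d$ is known. Algorithm 1 then chooses the order without looking at the data.

> **Algorithm 1: Shuffled curriculum**
>
> 1. Let $A=\{i:\kappa_i\le\gamma^2m/\Gamma\}$.
> 2. Group the tasks of $A$ into a tree, merging nearby groups at geometrically growing radii (Lemma 3).
> 3. Permute the children of every node, uniformly and independently.
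> 4. Let $\pi$ list the leaves from left to right, followed by the tasks outside $A$.
> 5. Solve (1) in the order $\pi$.

**Theorem 1.** *For every pseudometric $d$ and $\gamma\in(0,1)$, Algorithm 1 samples its order in polynomial time. For all task distributions and every $u$ that respects $d$,*

$$\mathbf E\operatorname{er}\le\frac1{(1-\gamma)^2}\Big[L(u)+2\,\Phi\Big(d,\frac{\gamma^2m}{\Gamma}\Big)\Big].$$

The proof is in Appendix A. The first term is the loss of the reference vectors. The second is small once $\gamma^2m/\Gamma$ is much larger than most of the $\kappa_i$.

The reason for shuffling is as follows. The learner's excess cost is controlled by the inner products between its displacement across a group and the offset of that group from its parent. In a fixed order, many small steps can line up and produce a large displacement at little cost. Under the shuffle, the expected squared displacements of all groups sum to at most $n^{o(1)}$ times the learner's own expected cost. They can therefore be absorbed into that cost, and only the squared offsets remain.

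### 3.2. Learning a data-dependent order

When nothing is known about the tasks, we set $\gamma=1/\ln(em)$ and use

$$\hat\pi\in\arg\min_\pi\ \frac1n\sum_{t=1}^n\min\Big\{1,\frac{16\,c_t(\pi)}{\gamma m}\Big\}. \tag{3}$$

Like the criterion of [20], this adds a training loss to the squared distance between consecutive solutions. It differs in using the hinge loss, a weight of order $(\log m)/m$ on the distance, and a cap on each task's contribution. The cap allows outliers to be placed at the end at bounded cost.

**Theorem 2.** *For all task distributions, the learner (1) with $\gamma=1/\ln(em)$ and the order (3) satisfies*

$$\mathbf E\operatorname{er}\le\inf_u\Big[32\,L(u)+2\,\Phi\Big(d_u,\frac{m}{64\,\Gamma\ln(em)}\Big)\Big]+\frac{4\ln(6n)}m .$$

The proof is in Appendix B. The infimum is over all configurations, so the learner adapts to the most favourable geometry that fits the tasks. The theorem concerns the exact minimizer over all $n!$ orders. We make no claim about greedy search.

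### 3.3. Comparison with arbitrary learners

A *distance model* is a set $\mathcal U$ of configurations such that $u\in\mathcal U$ and $d_v\le d_u$ imply $v\in\mathcal U$. Examples are the configurations respecting a given $d$, and the sublevel sets of the prototype, graph and Euclidean fused lasso penalties. Any union of distance models is again one, so the underlying clustering, tree or graph may be unknown.

Tasks are *realizable in* $\mathcal U$ if $L(u)=0$ for some $u\in\mathcal U$. Let $R^*(\mathcal U,m)$ be the minimax expected average misclassification probability over such tasks. The infimum is over all learners. They may know $\mathcal U$, process the samples jointly, randomize, and output non-linear classifiers.

**Theorem 3.** *Let $d(0,i)\ge1$ for all $i\ge1$, let $\mathcal U_d$ be the set of configurations respecting $d$, and let $J=\lceil\log_4(nm)\rceil$. Then*

$$R^*(\mathcal U_d,m)\ge\frac1{512}\Big[\Phi(d,256Jm)-\frac1m\Big].$$

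The condition on $d$ is necessary for realizable tasks to exist. Theorems 1 and 3 show that $\Phi$ governs the minimax error for every such $d$. Theorems 2 and 3 give our main result.

**Theorem 4.** *For all $n\ge2$ and $m\ge1$ there is $m'=O(\Gamma\,m\log^2(nm))$ with the following property. For every distance model $\mathcal U$ and all tasks realizable in $\mathcal U$, the learner of Theorem 2 with $m'$ examples per task satisfies*

$$\mathbf E\operatorname{er}\le1024\,R^*(\mathcal U,m)+\frac3m .$$

Both proofs are in Appendix C. The learner on the left does not depend on $\mathcal U$. The competitors on the right include multiple subsequences, transfer along trees or graphs, and every joint method.

### 3.4. Learning with a task graph

Prior knowledge often takes the form of a penalty

$$\Omega(u)=\sum_{0\le i<j\le n}a_{ij}\|u_i-u_j\|^2=\sum_{i,j=1}^nM_{ij}\langle u_i,u_j\rangle,\qquad a_{ij}\ge0 .$$

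Assume that the symmetric matrix $M$ is positive definite, and let $K=M^{-1}$. Such a penalty does not specify which distances are small. Nevertheless, one random order serves all configurations.

**Theorem 5.** *Given $M$ and $\rho>0$, one can sample a data-independent order in polynomial time (in real arithmetic with eigendecompositions) such that, for all $\gamma\in(0,1)$, all task distributions and all $u$, the learner (1) satisfies*

$$\mathbf E\operatorname{er}\le\frac{|\{i:K_{ii}>\rho\}|}{n}+\frac1{(1-\gamma)^2}\Big[L(u)+\frac{\Gamma\rho\,\Omega(u)}{\gamma^2nm}\Big].$$

The proof is in Appendix D. For $\rho=\max_iK_{ii}$ the first term vanishes, and $\rho\,\Omega(u)$ is the complexity that appears for the multi-task perceptron [5]. In general the first term is at most $\operatorname{tr}K/(n\rho)$. If $\Omega(u)\le\Omega_0$, choosing $\rho=\gamma\sqrt{m\operatorname{tr}K/(\Gamma\Omega_0)}$ gives

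$$\mathbf E\operatorname{er}\le\frac1{(1-\gamma)^2}\Big[L(u)+\frac{2\sqrt\Gamma}{\gamma}\cdot\frac{\sqrt{\Omega_0\operatorname{tr}K}}{n\sqrt m}\Big].$$

The last fraction is the rate of joint graph regularization [19, 23]. Those results bound the hinge risk with leading constant one. Ours bounds the classification error with leading constant $(1-\gamma)^{-2}$.

## 4. Examples

We illustrate three consequences of the theorems.

**Tasks on a grid.** Place the tasks on a $\sqrt n\times\sqrt n$ planar grid with spacing $a$, with the point $0$ next to a corner. Every order has length of order at least $na$, and norms reach order $a\sqrt n$. Bounds based on norm times path length thus ask for about $a^2\sqrt n$ examples per task. In contrast, $\kappa_i=O(a^2)$, so for realizable tasks Theorem 1 gives any fixed error with $a^2n^{o(1)}$ examples per task.

**Tasks on a line.** Let $d(i,j)=a|i-j|$ with $a\ge1$. Consecutive squared distances equal $a^2$, which might suggest that about $a^2$ examples per task suffice. However, $\kappa_i\ge a^2i/2$. By Theorem 3, small constant error requires $a^2n$ examples per task, up to logarithms. The complexity term of [20] therefore cannot be evaluated at the true weight vectors to predict performance. This parallels the regret lower bound of [15].

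**Shortest orders and shuffled orders.** Even orders that keep tasks with identical reference vectors together can fail.

**Proposition 6.** *Let $\gamma=1/2$, $m\ge4$ and $n\ge2$. There are a pseudometric $d$ and tasks realizable in $\mathcal U_d$ for which:*

- *the order $1,\dots,n$ minimizes $\sum_td(\pi(t-1),\pi(t))^2$, yet (1) has $\operatorname{er}\ge1/3$ in this order;*
- *Algorithm 1 has $\mathbf E\operatorname{er}=O(\Gamma/\sqrt n)$.*

The construction is in Appendix E.

## 5. Conclusion

We showed that one sequence of Adaptive SVMs is nearly minimax for large-margin tasks in unrestricted dimension, simultaneously for all distance models. In this setting, richer transfer structures can save at most a factor $n^{o(1)}\log^2(nm)$ in sample size, up to the slack in error stated in Theorem 4. Known distance bounds or a known graph can be converted into a curriculum efficiently.

The results have limitations. The factor $\Gamma$ is small only asymptotically, and we do not know whether it can be made polylogarithmic. Without prior knowledge, our order is found by exhaustive search. Finally, shared subspaces and shared sparsity are not distance models, so Theorem 4 does not apply to them.

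## A. Proof of Theorem 1

We use the parameters

$$\ell=\lceil\log_2n\rceil+1,\quad b=1+\big\lceil\sqrt{\ell\log_2\ell}\,\big\rceil,\quad\beta=2^b,\quad h=1+\Big\lceil\frac{\log_2n}{b-1}\Big\rceil,$$

$$\Lambda=(8b^2)^h,\qquad\Gamma=8\ell^2\beta(h+\beta)\Lambda .$$

Then $\log\Gamma=O(b+h\log b)=O(\sqrt{\ell\log\ell})$.

### A.1. Proximal updates under a hierarchical shuffle

Let $g_1,\dots,g_T$ be nonnegative continuous convex functions. A *run* from a point $w_0$ lets $w_t$ minimize $\|w-w_{t-1}\|^2+g_t(w)$, with optimal value $c_t$. In this subsection iterates are indexed by time, and $\Delta_t=w_t-w_{t-1}$.

By strong convexity, every point $v_t$ satisfies

$$c_t\le g_t(v_t)+\|w_{t-1}-v_t\|^2-\|w_t-v_t\|^2 .$$

Expanding both squares around $w_0$ and summing gives

$$\sum_tc_t+\|w_T-w_0\|^2\le\sum_t\big[g_t(v_t)+2\langle\Delta_t,v_t-w_0\rangle\big]. \tag{4}$$

Let $T$ be a power of two. For a dyadic interval $I\subseteq\{1,\dots,T\}$, put $\Delta_I=\sum_{t\in I}\Delta_t$. The *dyadic cost* of the run is

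$$N=\sum_tc_t+\sum_{I\text{ dyadic},\ |I|\ge2}\|\Delta_I\|^2 .$$

Since $c_t\ge\|\Delta_t\|^2$, it dominates the sum of $\|\Delta_I\|^2$ over all dyadic intervals, including singletons.

Consider a second run $w'$ through the same functions, from any starting point, with dyadic cost $N'$. Each pair $s<t$ is split between the left half $I^-$ and the right half $I^+$ of exactly one dyadic interval $I$. Hence

$$\sum_t\langle\Delta_t,w'_t-w'_0\rangle=\sum_t\langle\Delta_t,\Delta'_t\rangle+\sum_{|I|\ge2}\langle\Delta_{I^+},\Delta'_{I^-}\rangle .$$

Using $2\langle p,q\rangle\le\|p\|^2+\|q\|^2$ and $g_t(w'_t)+\|\Delta'_t\|^2=c'_t$, we obtain

$$\sum_t\big[g_t(w'_t)+2\langle\Delta_t,w'_t-w'_0\rangle\big]\le\sum_tc_t+N+2N'. \tag{5}$$

**Lemma 1.** *Place nonnegative continuous convex functions on the leaves of a complete $\beta$-ary tree of height $H$. Order them by permuting the children of each node uniformly and independently. For every fixed starting point,*

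$$\mathbf E\,N\le(8b^2)^H\,\mathbf E\sum_tc_t .$$

*Proof.* We use induction on $H$. For $H=0$ we have $N=c_1$.

For $H\ge1$, call the subtrees below the root *blocks*. Let $W_k$ be the iterate after $k$ blocks. Let $N_k$ be the dyadic cost of the run through the $k$-th block visited, and put $\nu_k=\mathbf EN_k$. Given the past and the identity of this block, its internal order is a fresh shuffle. The induction hypothesis therefore gives

$$\sum_{k=1}^\beta\nu_k\le(8b^2)^{H-1}\,\mathbf E\sum_tc_t . \tag{6}$$

For $s<k$, consider an auxiliary run through the $k$-th block, in the same internal order but started from $W_s$. Let $N_{s,k}$ be its dyadic cost. Condition on the first $s$ blocks and their internal orders. The $k$-th block, together with its internal order, then has the same distribution for every $k>s$. Thus

$$\mathbf EN_{s,k}=\mathbf EN_{s,s+1}=\nu_{s+1}.$$

Apply (4) to the actual run through blocks $s+1,\dots,t$, taking the iterates of these auxiliary runs as comparison points. All of them start at $W_s$, so (5) applies within each block. The terms $\sum c_t$ cancel, and

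$$\mathbf E\|W_t-W_s\|^2\le\sum_{k=s+1}^t\nu_k+2(t-s)\,\nu_{s+1}. \tag{7}$$

Now fix a dyadic interval of blocks $I=(s,s+2^p]$ with $1\le p\le b$, and write $\nu(I)=\sum_{k\in I}\nu_k$. For $0\le j<p$, define $s_j$ so that $s_j+1$ minimizes $\nu_k$ over the window $s+2^j\le k<s+2^{j+1}$. Then $s_0=s$. Put $s_p=s+2^p$.

We have $s_{j+1}-s_j\le3\cdot2^j$, and $2^j\nu_{s_j+1}$ is at most the sum of $\nu_k$ over the $j$-th window. The windows are disjoint subsets of $I$. By Cauchy–Schwarz and (7),

$$\mathbf E\|W_{s+2^p}-W_s\|^2\le p\sum_{j<p}\mathbf E\|W_{s_{j+1}}-W_{s_j}\|^2\le7p\,\nu(I).$$

The dyadic cost of the whole run is $\sum_kN_k$ plus the squared displacements across all these intervals. For each $p$ the intervals partition the blocks, so

$$\mathbf EN\le\Big(1+\frac{7b(b+1)}2\Big)\sum_k\nu_k\le8b^2\sum_k\nu_k .$$

Together with (6), this completes the induction. ∎

### A.2. Arranging the tasks in a tree

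A *plan* for a nonempty set $A$ of tasks is a complete $\beta$-ary tree of height $h$ whose leaves hold the tasks of $A$, once each and at most one per leaf. A node is *occupied* if its subtree holds a task. Each occupied node $v$ has a representative $p(v)\in A\cup\{0\}$. An occupied leaf is represented by its task, and the root by $0$. Define

$$V(u)=\sum_{v\text{ occupied, not the root}}\|u_{p(v)}-u_{p(\operatorname{parent}(v))}\|^2 .$$

A plan determines a random order by steps 3 and 4 of Algorithm 1. If $A$ is empty, we use any order and set $V=0$.

**Lemma 2.** *For every plan, all samples, every $u$ and every $\theta\in(0,1)$,*

$$(1-\theta)\,\mathbf E_\pi\sum_{t\le|A|}c_t(\pi)\le\sum_{i\in A}f_i(u_i)+\frac{\Lambda V(u)}\theta .$$

*Proof.* Put the zero function on the empty leaves. These leaves cause no movement and no cost. Let $o_v=u_{p(v)}-u_{p(\operatorname{parent}(v))}$ for occupied non-root nodes, and $o_v=0$ otherwise. At each leaf, use the sum of the $o_v$ along its path from the root as the comparison point. At the leaf of task $i$ this sum is $u_i$.

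The leaves below a node $v$ occupy a dyadic time interval $I(v)$, and different nodes give different intervals. By (4) with $w_0=0$,

$$\sum_tc_t\le\sum_{i\in A}f_i(u_i)+2\sum_v\langle\Delta_{I(v)},o_v\rangle\le\sum_{i\in A}f_i(u_i)+\frac\theta\Lambda N+\frac\Lambda\theta V(u).$$

Take expectations and apply Lemma 1. ∎

Call a set $Y$ of tasks an *$r$-packing* if distinct elements of $Y\cup\{0\}$ are at distance at least $r$.

**Lemma 3.** *Suppose that $|Y|r^2\le Q$ for all $r>0$ and all $r$-packings $Y\subseteq A$. Then one can construct in polynomial time a plan for $A$ with $V(u)\le\beta(h+\beta)Q$ for every $u$ that respects $d$.*

*Proof.* If $Q=0$, then $d(0,i)=0$ on $A$ and any plan works. Otherwise let $q_l=n(2/\beta)^l$ and $r_l^2=Q/q_l$. The choice of $h$ gives $2/\beta<q_{h-1}\le1$.

For $1\le l\le h$, greedily choose a maximal $r_l$-packing $Y_l\subseteq A$. Then $|Y_l|\le q_l$, and every point of $A\cup\{0\}$ is within $r_l$ of $Y_l\cup\{0\}$.

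The nodes at level $0$ are the tasks of $A$. To form level $l$, assign each node of level $l-1$ to a point of $Y_l\cup\{0\}$ within $r_l$ of its representative. Split the nodes assigned to each point into as few groups of size at most $\beta$ as possible. Each group receives a parent represented by that point.

The number $n_l$ of nodes at level $l$ satisfies $n_0\le q_0$ and $n_l\le q_l+1+n_{l-1}/\beta$. By induction, $n_l\le2q_l+2$. Since $n_{h-1}\le4\le\beta$ and $Y_h$ is empty, level $h$ consists of one node, represented by $0$. Complete the tree with empty subtrees, which need not be stored. Finally,

$$V(u)\le\sum_{l<h}n_lr_{l+1}^2\le\beta Q\sum_{l<h}\Big(1+\frac1{q_l}\Big)\le\beta(h+\beta)Q.\qquad∎$$

**Lemma 4.** *For $\tau>0$, the set $A=\{i:\kappa_i\le\tau\}$ satisfies the assumption of Lemma 3 with $Q=8\ell^2n\tau\,\Phi(d,\tau)$.*

*Proof.* Let $Y\subseteq A$ be an $r$-packing. Fix $y\in Y$, and put $s=r/(2\ell)$ and $k_t=|B(y,ts)|$. Since $k_1\ge1$ and $k_\ell\le n\le2^{\ell-1}$, some $1\le t<\ell$ has $k_{t+1}\le2k_t$.

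Every $i\in B(y,ts)$ satisfies $d(0,i)\ge s$ and $B(i,s)\subseteq B(y,(t+1)s)$. Hence $\kappa_i\ge s^2/(2k_t)$. Also $\tau\ge\kappa_y\ge s^2/k_t$. Therefore

$$\sum_{i\in B(y,r/2)}\min\{\kappa_i,\tau\}\ge\frac{s^2}2=\frac{r^2}{8\ell^2}.$$

The balls $B(y,r/2)$ are disjoint, and $\sum_i\min\{\kappa_i,\tau\}=n\tau\,\Phi(d,\tau)$. Summing over $y$ proves the claim. ∎

Lemmas 3 and 4 yield, for every $\tau>0$, a plan such that

$$n-|A|\le n\,\Phi(d,\tau),\qquad\Lambda V(u)\le\Gamma n\tau\,\Phi(d,\tau)\quad\text{for all }u\text{ respecting }d. \tag{8}$$

### A.3. From training cost to expected error

**Lemma 5.** *Let $\gamma\in(0,1)$, and let $w$ solve (1) for task $i$ with a centre independent of $S_i$. Then $\gamma(1-\gamma)m\,\mathbf E\operatorname{er}_i(w)\le\mathbf Ef_i(w)$.*

*Proof.* Let $w^-$ be the solution without the first example $(x_1,y_1)$. The omitted term is convex and $\gamma$-Lipschitz. Adding the strong convexity inequalities of the two problems gives $2\|w-w^-\|^2\le\gamma\|w-w^-\|$.

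Let $w'$ be the solution after replacing the first example by an independent copy. Applying the last bound twice gives $\|w-w'\|\le\gamma$. Thus $y_1\langle w',x_1\rangle\le0$ implies $(1-y_1\langle w,x_1\rangle)_+\ge1-\gamma$. The former event has probability $\mathbf E\operatorname{er}_i(w)$. By symmetry, the expectation of this hinge loss is $\mathbf Ef_i(w)/(\gamma m)$. ∎

Take a plan that does not depend on the samples. Apply Lemma 5 conditionally on the order, and use $f_{\pi(t)}(w_{\pi(t)})\le c_t(\pi)$. Then apply Lemma 2 with $\theta=\gamma$, noting that $\mathbf Ef_i(u_i)=\gamma mL_i(u_i)$. Bounding the errors outside $A$ by one gives

$$\mathbf E\operatorname{er}\le\frac{n-|A|}n+\frac1{(1-\gamma)^2}\Big[L(u)+\frac{\Lambda V(u)}{\gamma^2nm}\Big]. \tag{9}$$

Substituting (8) with $\tau=\gamma^2m/\Gamma$ proves the bound of Theorem 1. The supremum defining $\kappa_i$ is attained at one of the distances $d(i,j)$, $j\ge0$, so the order can be sampled in polynomial time. ∎

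## B. Proof of Theorem 2

Let $\sigma^2=\gamma/8$, and let $Q_w$ be the product Gaussian measure with mean $w$ and variance $\sigma^2$ in each coordinate. For each $x\in\ell_2$, the score of a random vector from $Q_w$ converges almost surely and has distribution $\mathcal N(\langle w,x\rangle,\sigma^2\|x\|^2)$. Moreover,

$$\operatorname{KL}(Q_w\|Q_{w'})=\frac{4\|w-w'\|^2}{\gamma}.$$

Let $p_w(x,y)$ be the probability that $y$ times this score is nonpositive. Then

$$\tfrac12\,\mathbf 1[y\langle w,x\rangle\le0]\le p_w(x,y)\le2(1-y\langle w,x\rangle)_++\frac1m . \tag{10}$$

The upper bound is trivial when the margin is at most $1/2$. Otherwise the Gaussian tail is at most $e^{-1/(8\sigma^2)}\le1/m$.

Fix $\pi$ and $t$, and put $i=\pi(t)$. For a classifier $g$, let $p(g)$ be its error probability under $D_i$ and $k(g)$ its number of errors on $S_i$. For fixed $g$,

$$\mathbf E\,e^{mp(g)/2-k(g)}=e^{mp(g)/2}\big(1-(1-e^{-1})p(g)\big)^m\le1 .$$

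Define $Z_t^\pi=\mathbf E_{g\sim Q_{w_{\pi(t-1)}}}e^{mp(g)/2-k(g)}$. This prior depends only on the earlier samples, so the conditional expectation of $Z_t^\pi$ given those samples is at most one.

The Donsker–Varadhan inequality [9] states that $\mathbf E_QF\le\operatorname{KL}(Q\|P)+\ln\mathbf E_Pe^F$ for bounded measurable $F$. Together with (10), it gives

$$\frac m4\operatorname{er}_i(w_i)\le\frac{2f_i(w_i)}\gamma+1+\frac{4\|w_i-w_{\pi(t-1)}\|^2}\gamma+\ln Z_t^\pi .$$

Since errors are at most one,

$$\operatorname{er}_i(w_i)\le\min\Big\{1,\frac{16c_t(\pi)}{\gamma m}\Big\}+\frac4m\big(1+\ln(1+Z_t^\pi)\big).$$

For each $\pi$, successive conditioning gives $\mathbf E\prod_t(1+Z_t^\pi)\le2^n$. By Jensen's inequality,

$$\mathbf E\max_\pi\sum_t\ln(1+Z_t^\pi)\le\ln(n!\,2^n)\le n\ln(2n).$$

Writing $\Psi(\pi)$ for the objective in (3), we conclude that

$$\mathbf E\operatorname{er}\le\mathbf E\min_\pi\Psi(\pi)+\frac{4\ln(6n)}m .$$

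Now fix $u$, and take the plan from (8) for $d=d_u$ and $\tau=\gamma m/(64\Gamma)$. For every sample, the minimum of $\Psi$ is at most its average over the random order of this plan. Lemma 2 with $\theta=1/2$ gives

$$\mathbf E\min_\pi\Psi(\pi)\le\frac{n-|A|}n+32L(u)+\frac{64\Lambda V(u)}{\gamma nm}\le32L(u)+2\Phi(d_u,\tau).\qquad∎$$

## C. Proofs of Theorems 3 and 4

We need one fact about bump functions. Let the points of $Y$ be at pairwise distance at least $2s$, and put $\varphi_y(i)=(s-d(y,i))_+$. At each point at most one of these functions is nonzero, and

$$\sum_{y\in Y}\big(\varphi_y(i)-\varphi_y(j)\big)^2\le d(i,j)^2 . \tag{11}$$

If only one $y$ contributes, this holds because $\varphi_y$ is 1-Lipschitz. If $\varphi_y(i)>0$ and $\varphi_{y'}(j)>0$ with $y\ne y'$, the triangle inequality gives $\varphi_y(i)+\varphi_{y'}(j)\le d(i,j)$.

### C.1. Proof of Theorem 3

**Scales.** Let $r_k=8\sqrt J\,2^k$ for $k\in\mathbb Z$. For each task $i$, let $k_i$ maximize $4^k/|B(i,r_k)|$ over the integers $k\le J$ with $r_k\le d(0,i)$. Let $g_i$ be the maximum value, and put $p_i=\min\{1,g_i/m\}$.

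If $d(0,i)\ge r_J$, then $g_i\ge4^J/n\ge m$. Otherwise, rounding any $r\le d(0,i)$ down to a scale shows that $\kappa_i\le256Jg_i$. In both cases $p_i\ge\min\{1,\kappa_i/(256Jm)\}$. Tasks with $k_i\le0$ have $p_i\le1/m$. Hence

$$\frac1n\sum_{i:\,k_i\ge1}p_i\ge\Phi(d,256Jm)-\frac1m . \tag{12}$$

Comparing the scales $k_i$ and $k_i-3$ also gives

$$|B(i,r_{k_i}/8)|\ge|B(i,r_{k_i})|/64 . \tag{13}$$

**Centres.** Rank the tasks uniformly at random. For $1\le k\le J$, call task $j$ a *$k$-centre* if $d(0,j)\ge r_k/2$ and $j$ ranks first in $B(j,r_k/2)$. Distinct $k$-centres are at distance at least $r_k/2$. For each of them put $\varphi_{k,j}(i)=(r_k/4-d(j,i))_+$.

Call a task $i$ with $k_i\ge1$ *active* if the first-ranked task $j$ of $B(i,r_{k_i})$ lies in $B(i,r_{k_i}/8)$. In that case $j$ is a $k_i$-centre and $\varphi_{k_i,j}(i)\ge r_{k_i}/8$. We say that $i$ *uses* the pair $(k_i,j)$.

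By (13), each task with $k_i\ge1$ is active with probability at least $1/64$. We may therefore fix a ranking with

$$\sum_{i\text{ active}}p_i\ge\frac1{64}\sum_{i:\,k_i\ge1}p_i . \tag{14}$$

**Weight vectors.** Choose orthonormal vectors $e_*$ and $e_{k,j,s}$, where $1\le k\le J$, $j$ is a $k$-centre and $1\le s\le4^k$. With independent uniform signs $\xi_{k,j,s}$, define for $i\ge1$

$$u_i=e_*+\sum_{k,j}\frac{8\varphi_{k,j}(i)}{r_k}\sum_s\xi_{k,j,s}\,e_{k,j,s}.$$

Since $64\cdot4^k/r_k^2=1/J$, applying (11) at each of the $J$ scales gives $\|u_i-u_{i'}\|\le d(i,i')$ for $i,i'\ge1$.

Also $\|u_i\|^2\le1+\max_{k,j}\varphi_{k,j}(i)^2$. Whenever $\varphi_{k,j}(i)>0$, we have $d(0,i)\ge r_k/4+\varphi_{k,j}(i)\ge1+\varphi_{k,j}(i)$. Together with $d(0,i)\ge1$, this gives $\|u_i\|\le d(0,i)$. Thus $u$ respects $d$ for every choice of signs.

**Distributions.** With probability $p_i/2$, an active task $i$ that uses $(k,j)$ draws $(e_{k,j,s},\xi_{k,j,s})$ with $s$ uniform. Otherwise it draws $(e_*,+1)$. Inactive tasks always draw $(e_*,+1)$. All margins under $u$ are at least one, so $L(u)=0$.

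Let $T$ be the set of tasks using a given pair $(k,j)$. Each $i\in T$ has $T\subseteq B(i,r_k)$, so $mp_i\le g_i\le4^k/|T|$. The probability that a given vector $e_{k,j,s}$ occurs anywhere in the training data is therefore at most

$$\sum_{i\in T}\frac{mp_i}{2\cdot4^k}\le\frac12 .$$

If it does not occur, its sign remains uniform given the data, and every learner errs on it with probability $1/2$. Averaged over the signs, the expected error on an active task is thus at least $p_i/8$. Combining this with (12) and (14) proves the theorem. ∎

### C.2. Proof of Theorem 4

Choose $m'=O(\Gamma m\log^2(nm))$ such that $m'/(64\Gamma\ln(em'))\ge256Jm$. Since $\Gamma\ge8\ell^2$, we also have $4\ln(6n)/m'\le1/m$.

Let $u\in\mathcal U$ satisfy $L(u)=0$. Then $\|u_i\|\ge1$ for all $i\ge1$, and $\mathcal U_{d_u}\subseteq\mathcal U$. Theorem 2 with $m'$ examples and Theorem 3 with $m$ examples give

$$\mathbf E\operatorname{er}\le2\Phi(d_u,256Jm)+\frac1m\le1024\,R^*(\mathcal U_{d_u},m)+\frac3m\le1024\,R^*(\mathcal U,m)+\frac3m .\qquad∎$$

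## D. Proof of Theorem 5

Let $A=\{i:K_{ii}\le\rho\}$, which we may assume is nonempty.

**A plan for one configuration.** Fix $u$, and let $Y\subseteq A$ be an $r$-packing for $d_u$. The functions $\varphi_y=(r/2-d_u(y,\cdot))_+$ vanish at $0$, so we may regard them as vectors in $\mathbb R^n$. By (11), $\sum_y\varphi_y^\top M\varphi_y\le\Omega(u)$. By Cauchy–Schwarz,

$$r^2/4=\varphi_y(y)^2\le K_{yy}\,\varphi_y^\top M\varphi_y .$$

Thus $|Y|r^2\le4\rho\,\Omega(u)$. Lemma 3 yields a plan with $V(u)\le G\,\Omega(u)$, where $G=4\beta(h+\beta)\rho$.

**A random plan for all configurations.** For any plan, $V(u)=\sum_{i,j}P_{ij}\langle u_i,u_j\rangle$ with $P\succeq0$. The matrix $P$ is a sum of at most $nh$ terms $(e_i-e_j)(e_i-e_j)^\top$ with $i,j\in A\cup\{0\}$, where $e_0=0$. Hence $\tilde P=K^{1/2}PK^{1/2}$ has trace at most $4\rho nh$. With $\eta=1/(4\rho nh)$ we have $0\preceq\eta\tilde P\preceq I$.

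Start with $\Sigma_0=0$. For $t=1,\dots,T$, where $T=\lceil nh\ln n\rceil$, let

$$X_t=e^{\eta\Sigma_{t-1}}/\operatorname{tr}e^{\eta\Sigma_{t-1}}.$$

The rows of $K^{1/2}X_t^{1/2}$ form a configuration with $\Omega=\operatorname{tr}X_t=1$. The first step provides a plan whose matrix satisfies $\operatorname{tr}(X_t\tilde P_t)\le G$. Set $\Sigma_t=\Sigma_{t-1}+\tilde P_t$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{X+Z}\le\operatorname{tr}(e^Xe^Z)$ for symmetric $X,Z$. Also $e^Z\preceq I+2Z$ for $0\preceq Z\preceq I$. Therefore

$$\operatorname{tr}e^{\eta\Sigma_t}\le(1+2\eta G)\operatorname{tr}e^{\eta\Sigma_{t-1}},\qquad\text{so}\qquad\frac{\lambda_{\max}(\Sigma_T)}T\le2G+\frac{\ln n}{\eta T}\le3G .$$

Equivalently, $\frac1T\sum_tP_t\preceq3GM$. A plan chosen uniformly from these $T$ plans thus satisfies

$$\Lambda\,\mathbf EV(u)\le3G\Lambda\,\Omega(u)\le\Gamma\rho\,\Omega(u)$$

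for every $u$. Averaging (9) over the plan completes the proof. ∎

## E. Proof of Proposition 6

We build a counterclockwise planar spiral $p_0=0,p_1,\dots,p_n$ with steps $\delta_t=p_t-p_{t-1}$. For odd $t$, the step has length $2$ and is orthogonal to $p_{t-1}$. For even $t$, it has length $1$ and is orthogonal to $p_t$. The squared norm alternately gains $4$ and loses $1$, so the construction is possible and $\|p_t\|^2\ge t$.

Let $z_t=\delta_t/\sqrt m$, which has norm at most one. Task $t$ draws $(z_t,+1)$ or $(-z_t,-1)$ with equal probability. Then $f_t(w)=\frac m2(1-\langle w,z_t\rangle)_+$ for every sample.

Put $w_t=\sqrt m\,p_t/4$. We have $w_t-w_{t-1}=\frac m4z_t$, and $\langle w_t,z_t\rangle$ equals $1$ for odd $t$ and $0$ for even $t$. These vectors therefore satisfy the optimality conditions of (1) in the order $1,\dots,n$. On every even task both classes receive score zero, so $\operatorname{er}\ge\lfloor n/2\rfloor/n\ge1/3$. A fixed convention for $\operatorname{sign}(0)$ would only halve this error.

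At step $t\ge2$, the polar angle of the spiral grows by at most $2/\sqrt{t-1}$. For such $t$, the direction of $\delta_t$ is a quarter turn from that of $p_{2\lfloor t/2\rfloor}$. These directions thus turn monotonically through a total angle of $O(\sqrt n)$. We can split the tasks into $O(\sqrt n)$ consecutive groups, in each of which all directions are within $\pi/3$ of the first.

Assign to every task of a group the vector of norm $2\sqrt m$ in that first direction. It has margin at least one on each of them. This configuration respects the pseudometric $d$ that is $0$ within groups and $4\sqrt m$ between all other distinct points, including the point $0$.

The order $1,\dots,n$ enters each group once, so it minimizes the sum of squared distances. A task in a group of size $s$ has $\kappa_i=16m/s$, and hence $\sum_i\kappa_i=O(m\sqrt n)$. Theorem 1 bounds the expected error of Algorithm 1 by $8\,\Phi(d,m/(4\Gamma))=O(\Gamma/\sqrt n)$. ∎

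## References

[1] S. Arora and S. Kale. A combinatorial, primal-dual approach to semidefinite programs. *STOC*, 2007.

[2] B. Awerbuch. Complexity of network synchronization. *JACM*, 1985.

[3] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

[4] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[5] G. Cavallanti, N. Cesa-Bianchi and C. Gentile. Linear algorithms for online multitask classification. *JMLR*, 2010.

[6] N. Cesa-Bianchi, C. Gentile, F. Vitale and G. Zappella. Random spanning trees and the prediction of weighted graphs. *JMLR*, 2013.

[7] M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

[8] X. Chen, S. Kim, Q. Lin, J. Carbonell and E. Xing. Graph-structured multi-task regression and an efficient optimization method for general fused lasso. arXiv:1005.3579, 2010.

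[9] M. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Comm. Pure Appl. Math.*, 1975.

[10] T. Evgeniou, C. Micchelli and M. Pontil. Learning multiple tasks with kernel methods. *JMLR*, 2005.

[11] T. Evgeniou and M. Pontil. Regularized multi-task learning. *KDD*, 2004.

[12] I. Evron *et al.* Continual learning in linear classification on separable data. *ICML*, 2023.

[13] M. Herbster, G. Lever and M. Pontil. Online prediction on large diameter graphs. *NIPS*, 2008.

[14] M. Herbster and M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

[15] A. Jacobsen and F. Orabona. An equivalence between static and dynamic regret minimization. *NeurIPS*, 2024.

[16] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *NIPS*, 2002.

[17] R. Levinstein, A. Attia, M. Schliserman, U. Sherman, T. Koren, D. Soudry and I. Evron. Optimal rates in continual linear regression via increasing regularization. *NeurIPS*, 2025.

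[18] M. Luby. A simple parallel algorithm for the maximal independent set problem. *SIAM J. Comput.*, 1986.

[19] A. Maurer. The Rademacher complexity of linear transformation classes. *COLT*, 2006.

[20] A. Pentina, V. Sharmanska and C. H. Lampert. Curriculum learning of multiple tasks. arXiv:1412.1353, 2014.

[21] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. *STOC*, 2008.

[22] O. Shamir and T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013.

[23] W. Wang, J. Wang, M. Kolar and N. Srebro. Distributed stochastic multi-task learning with graph regularization. arXiv:1802.03830, 2018.

[24] J. Yang, R. Yan and A. Hauptmann. Cross-domain video concept detection using adaptive SVMs. *ACM Multimedia*, 2007.

[25] L. Zhang, S. Lu and Z.-H. Zhou. Adaptive online learning in dynamic environments. *NeurIPS*, 2018.
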